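\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hc}{\widehat{c}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Bilevel Alternating Minimization:\\ A Short Proof of the Stationarity Rate for Smooth Losses on Compact Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning model coefficients together with hyperparameters is a bilevel optimization problem. The \texttt{PCE-Net} method of Fink Shustin et al.\ handles it by bilevel alternating minimization (BAM), and their theorem bounds the mean squared stationarity gap of a penalized objective by $\mathcal{O}(1/T)$ after $T$ iterations. Its proof uses a descent estimate for each block of variables and a third estimate for the gap. We obtain the rate from a single estimate, by testing the optimality conditions of both blocks at the projected gradient point and completing a square. The setting is the original one: the losses and the value function have Lipschitz gradients, the oracle errors are square summable, the proximal parameter exceeds the same threshold, and the feasible sets are compact and convex (convexity is used tacitly in the original proof). The leading constant improves by a factor of at least four. We also show that the original inequality is false as printed, since it fails at $T=1$ and its error term lacks a factor. Our theorem gives the corrected inequality for every $T$ and every penalty parameter.
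\end{abstract}

\noindent\textbf{MSC codes:} 90C26, 90C30, 65K05, 68T05

\section{Introduction}\label{sec:intro}

Surrogate models are usually fitted with a loss that has hyperparameters of its own. An example is \texttt{PCE-Net}~\cite{pcenet}, in which a polynomial chaos expansion is trained on the latent space of a variational autoencoder, using a kernel regularizer whose weight and bandwidth must be tuned. To learn the coefficients $c\in\cC$ and the hyperparameters $\theta\in\Theta$ together, Fink Shustin et al.~\cite{pcenet} apply \emph{bilevel alternating minimization} (BAM). This algorithm takes proximal steps, with parameter $\nu$, in $c$ and $\theta$ in turn. Its objective $F$ is the validation loss plus $\gamma$ times the suboptimality of $c$ for the training loss. At iteration $t$, a minimizer of the training loss is known only up to an error $\delta_t$.

The one theorem of that paper~\cite[Appendix~A, Theorem~1]{pcenet} concerns the stationarity gap $\cG$ of $F$ at the iterates $z_t=(\theta_t,c_t)$.\footnote{All references to the statement and proof in~\cite{pcenet} are to the arXiv text.} Let $L_f$, $L_g$ and $L_v$ be gradient Lipschitz constants of the validation loss, the training loss and the optimal training value. The theorem asserts that if $\sum_t\delta_t^2<\infty$ and
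\begin{equation}\label{eq:nu}
\nu>3L_f+\gamma(6L_g+L_v),
\end{equation}
then
\begin{equation}\label{eq:printed}
\frac1T\sum_{t=1}^T\|\cG(z_t)\|^2\le C\,\frac{F(z_1)-F(z_T)+L_g}{T}+\frac{\gamma^2L_g^2}{T},
\qquad C=8\nu+\frac{16(L_f^2+2\gamma^2L_g^2)}{\nu}.
\end{equation}
(It also asks that $\nu>3(L_f+\gamma L_g)$, which follows from~\eqref{eq:nu}.)

Inequality~\eqref{eq:printed} needs two corrections, and both can be traced in its derivation. First, a sum over $T$ iterations telescopes to $F(z_{T+1})$, not $F(z_T)$. Second, the term $L_g$ in the first numerator should be $\frac12\gamma L_gS_T$, where $S_T=\sum_{t=1}^T\delta_t^2$. The derivation drops a factor $\gamma$ from the oracle error, and then specializes to $\delta_t=1/t$, for which $S_T\le2$. We give counterexamples to the printed form, so no proof of it in the stated generality is possible.

In this paper, we give a short proof of the corrected statement. Under~\eqref{eq:nu} and the smoothness and oracle assumptions of~\cite{pcenet}, on compact convex feasible sets, we show that each iteration satisfies
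\begin{equation}\label{eq:onestep}
\|\cG(z_t)\|^2\le 2\nu\bigl(F(z_t)-F(z_{t+1})\bigr)+\tfrac54\gamma^2L_g^2\delta_t^2 .
\end{equation}
Summing gives the corrected form of~\eqref{eq:printed}, without its last term and with $2\nu$ in place of $C\ge8\nu$. To prove~\eqref{eq:onestep}, we write the two block updates as one variational inequality and test it at the point that defines $\cG(z_t)$. The gap then appears in the descent inequality itself and needs no estimate of its own.

\paragraph{Outline} Section~\ref{sec:prelims} defines the algorithm and reviews earlier work. Section~\ref{sec:theory} states and proves the theorem. Section~\ref{sec:examples} contains the counterexamples. Appendix~\ref{app:index}, which the main proof does not use, shows that under the same assumptions~\eqref{eq:printed} holds exactly as printed when $T\ge2$ and $\gamma S_{T-1}\le2$.

\section{Preliminaries}\label{sec:prelims}

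We fix notation, recall BAM and two elementary facts, and then place our argument among existing ones.

\paragraph{Notation} All spaces are Euclidean. The sets $\Theta$ and $\cC$ are nonempty, compact and convex, and $\proj$ is the projection onto $\cZ=\Theta\times\cC$. Subscripts $\theta$ and $c$ denote the two blocks of a vector or a gradient. A function is \emph{$M$-smooth} on a set if it is differentiable at each point of the set and its gradient is $M$-Lipschitz there.

\subsection{Penalty-Based Bilevel Alternating Minimization}

Let $f(\theta,c)$ be the upper-level (validation) loss and $g(\theta,c)$ the lower-level (training) loss. For $\gamma>0$, the value function, the lower-level solution set and the penalized objective are
\[
v(\theta)=\min_{c\in\cC}g(\theta,c),\qquad
\cS(\theta)=\argmin_{c\in\cC}g(\theta,c),\qquad
F(\theta,c)=f(\theta,c)+\gamma\bigl(g(\theta,c)-v(\theta)\bigr).
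\]
BAM starts from $z_1\in\cZ$. At iteration $t$, an oracle returns a point $\hc_{t+1}\in\cC$ close to $\cS(\theta_t)$, which defines the surrogate
\[
\hF_t(\theta,c)=f(\theta,c)+\gamma\bigl(g(\theta,c)-g(\theta,\hc_{t+1})\bigr).
\]
The updates are
\begin{equation}\label{eq:bam}
\begin{aligned}
c_{t+1}&\in\argmin_{c\in\cC}\ \hF_t(\theta_t,c)+\frac\nu2\|c-c_t\|^2,\\
\theta_{t+1}&\in\argmin_{\theta\in\Theta}\ \hF_t(\theta,c_{t+1})+\frac\nu2\|\theta-\theta_t\|^2 .
\end{aligned}
\end{equation}
These are the updates of~\cite{pcenet}, as the term $g(\theta_t,\hc_{t+1})$ in the first one does not depend on $c$. Stationarity of $F$ on $\cZ$ is measured by the gap
\[
\cG(z)=\nu\Bigl(z-\proj\bigl(z-\tfrac1\nu\nabla F(z)\bigr)\Bigr).
\]

\subsection{Optimality and Smoothness}

If $x$ minimizes a differentiable function $\phi$ over a convex set, then $\ip{\nabla\phi(x)}{y-x}\ge0$ for every $y$ in the set. Applied to the projection $x=z-\cG(z)/\nu$ with $y=z\in\cZ$, this optimality condition reads
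\begin{equation}\label{eq:proj}
\ip{\nabla F(z)}{\cG(z)}\ge\|\cG(z)\|^2 .
\end{equation}
We also use the descent lemma: if $\phi$ is $M$-smooth on a convex set containing $x$ and $y$, then
\begin{equation}\label{eq:descent}
\bigl|\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}\bigr|\le\frac M2\|y-x\|^2 .
\end{equation}

\subsection{Related Prior Work}

Proximal alternating minimization for nonconvex problems was studied by Attouch et al.~\cite{attouch}, and a linearized version by Bolte et al.~\cite{palm}. These analyses show that the objective decreases in proportion to the squared step length, and separately bound a stationarity measure by the step length. Cai et al.~\cite{cai} follow the same two stages to obtain rates for cyclic block coordinate descent. Kwon and Lyu~\cite{kwon} give rates, with a logarithmic loss, for proximal block minimization of a fixed objective. The proof in~\cite{pcenet}, which is the only earlier one for~\eqref{eq:bam} that we know of, also has the two-stage form. It treats the blocks separately in the first stage and estimates the oracle error in both.

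The ingredients of our proof are known. Reading a cycle of block updates as one projected gradient step, with an error proportional to the step, is the viewpoint of Luo and Tseng~\cite{luotseng}. Comparing an inexact step with the exact proximal gradient step is a device used by Reddi et al.~\cite{reddi} and by Li and Li~\cite{lili}. Our completion of the square is a constrained form of the descent inequality used for PAGE~\cite{page}, and a blockwise relative appears in~\cite[Lemma~5]{cai}. The formula for $\nabla v$ is the differentiable case of Danskin's theorem~\cite{danskin}. In bilevel optimization, the closest work is that of Shen, Xiao and Chen~\cite{shen}. They analyze the same penalty with an inexact lower-level solution, for an algorithm that takes a joint projected gradient step.

Our contribution is to combine these ideas for BAM. Compared with~\cite{pcenet}, (a) there is no descent estimate for an individual block, (b) there is no bound on the gap in terms of the step length, and (c) the oracle error is estimated only once. No result of the works above is used as a lemma.

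\section{Theoretical Guarantees}\label{sec:theory}

We work under the three assumptions of~\cite{pcenet}.

\begin{assumption}\label{as:1}
The losses $f$ and $g$ are differentiable on an open set containing the compact convex set $\cZ$. On $\cZ$, they are $L_f$-smooth and $L_g$-smooth, respectively.
\end{assumption}

\begin{remark}
Convexity of $\cZ$ is not listed in~\cite{pcenet}, but the optimality conditions and the projection estimate there rely on it. Section~\ref{sec:convex} shows that it cannot be dropped. The losses need not be convex.
\end{remark}

\begin{assumption}\label{as:2}
The value function $v$, which is defined on a neighborhood of $\Theta$, is $L_v$-smooth on $\Theta$.
\end{assumption}

\begin{remark}
For $\theta\in\Theta$ and $c^\star\in\cS(\theta)$, the function $g(\cdot,c^\star)-v$ is nonnegative near $\theta$ and vanishes at $\theta$. Its gradient at $\theta$ is therefore zero:
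\begin{equation}\label{eq:danskin}
\nabla v(\theta)=\nabla_\theta g(\theta,c^\star).
\end{equation}
\end{remark}

\begin{assumption}\label{as:3}
For each $t$, the point $\hc_{t+1}\in\cC$ lies within distance $\delta_t$ of some point of $\cS(\theta_t)$.
\end{assumption}

\paragraph{Convergence Rate} Recall that $S_T=\sum_{t=1}^T\delta_t^2$ and that $C$ is the constant in~\eqref{eq:printed}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $\nu$ satisfy~\eqref{eq:nu}, and let $z_t=(\theta_t,c_t)$ be given by~\eqref{eq:bam}. Then~\eqref{eq:onestep} holds for every $t$, and for every $T\ge1$,
\begin{align}
\frac1T\sum_{t=1}^T\|\cG(z_t)\|^2
&\le\frac{2\nu\bigl(F(z_1)-F(z_{T+1})\bigr)+\frac54\gamma^2L_g^2S_T}{T}\label{eq:main}\\
&\le C\,\frac{F(z_1)-F(z_{T+1})+\frac12\gamma L_gS_T}{T}.\label{eq:corrected}
\end{align}
\end{theorem}

\begin{proof}
Put $L=L_f+2\gamma L_g$, so that~\eqref{eq:nu} reads $\nu>3L+\gamma L_v$. On $\cZ$, the surrogate $\hF_t$ is $L$-smooth, and $F$ is smooth with constant $L+\gamma L_v\le\nu-2L$. Fix $t$ and write
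\[
G=\cG(z_t),\qquad d=z_{t+1}-z_t,\qquad
u=\bigl(\nabla_\theta\hF_t(\theta_{t+1},c_{t+1}),\ \nabla_c\hF_t(\theta_t,c_{t+1})\bigr),\qquad
e=u-\nabla F(z_t).
\]
The gradients of $\hF_t$ and $F$ at $z_t$ differ only in the $\theta$ block. By~\eqref{eq:danskin} and Assumption~\ref{as:3}, the difference has norm at most $\varepsilon=\gamma L_g\delta_t$. Both points in the definition of $u$ lie within $\|d\|$ of $z_t$, so
\begin{equation}\label{eq:error}
\|e\|^2\le\bigl(L\|d\|+\varepsilon\bigr)^2+L^2\|d\|^2\le6L^2\|d\|^2+\tfrac54\varepsilon^2,
\end{equation}
where we used $2ab\le4a^2+b^2/4$.

The optimality conditions of the two updates in~\eqref{eq:bam} add up to
\begin{equation}\label{eq:vi}
\ip{u+\nu d}{z-z_{t+1}}\ge0\qquad\text{for all }z\in\cZ .
\end{equation}
At the projected gradient point $z=z_t-G/\nu$, this says $\ip{\nabla F(z_t)+e+\nu d}{G+\nu d}\le0$. Together with~\eqref{eq:proj}, it gives
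\begin{align*}
2\nu\ip{\nabla F(z_t)}{d}
&\le-2\|G\|^2-2\ip{e+\nu d}{G+\nu d}\\
&=\|e\|^2-\|G\|^2-\nu^2\|d\|^2-\|G+\nu d+e\|^2 .
\end{align*}
We drop the last square and apply~\eqref{eq:descent} to $F$ with $M=\nu-2L$. By~\eqref{eq:error} and $\nu\ge3L$,
\[
2\nu\bigl(F(z_{t+1})-F(z_t)\bigr)\le\|e\|^2-2\nu L\|d\|^2-\|G\|^2\le\tfrac54\varepsilon^2-\|G\|^2 .
\]
This is~\eqref{eq:onestep}, and summing over $t$ gives~\eqref{eq:main}.

Since $\frac54\gamma L_g\le\nu$, the numerator in~\eqref{eq:main} is at most $2\nu$ times the numerator in~\eqref{eq:corrected}. The latter is thus nonnegative, and~\eqref{eq:corrected} follows from $2\nu\le C$.
\end{proof}

\begin{remark}
The function $F$ is bounded on the compact set $\cZ$. If $\sum_t\delta_t^2<\infty$, the right side of~\eqref{eq:main} is therefore $\mathcal{O}(1/T)$, and one of the first $\mathcal{O}(\epsilon^{-2})$ iterates has $\|\cG(z_t)\|\le\epsilon$. This is the complexity claimed in~\cite{pcenet}.
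\end{remark}

\section{Numerical Examples}\label{sec:examples}

The examples in this section explain the differences between Theorem~\ref{thm:main} and the printed statement. All values are exact.

\subsection{The Printed Inequality}

Take
\[
\Theta=[1,3],\qquad\cC=[0,1],\qquad f(\theta,c)=32\,\theta,\qquad g(\theta,c)=\theta c,\qquad z_1=(2,0).
\]
For $\theta>0$ we have $v(\theta)=0$ and $\cS(\theta)=\{0\}$. The assumptions hold with $L_f=L_v=0$, $L_g=1$ and $\hc_{t+1}=\delta_t\in[0,1]$, and~\eqref{eq:nu} becomes $\nu>6\gamma$. The iterates satisfy
\[
c_t=0,\qquad F(z_t)=32\,\theta_t,\qquad\theta_{t+1}=\theta_t+\frac{\gamma\delta_t-32}{\nu},
\]
as long as the last expression lies in $\Theta$. Moreover, $\cG(z_t)=(32,0)$ whenever $\theta_t\ge2$ and $\nu\ge32$. The violations below are strict, so they persist if $L_f$ and $L_v$ are taken small and positive.

\medskip\noindent\textbf{The final index:} Let $\gamma=1$, $\nu=32$, $\delta_t=0$ and $T=1$. Then $C=257$, and~\eqref{eq:printed} reads $1024\le258$. The printed bound thus fails at $T=1$ even with an exact oracle.

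\medskip\noindent\textbf{The penalty parameter:} Let $\gamma=128$, $\nu=1024$ and $T=2$, and use the accuracies $\delta_t=1/t$ from the proof in~\cite{pcenet}. Then $C=8704$, and $F$ takes the values $64$, $67$, $68$ at $z_1$, $z_2$, $z_3$. The right side of~\eqref{eq:printed} is $\frac12(-2\cdot8704+128^2)=-512$, which is negative. Replacing $F(z_T)$ by $F(z_{T+1})$ only lowers it.

\medskip\noindent\textbf{The total oracle error:} Let $\gamma=32$ and $\nu=256$, with $\delta_t=1$ for $t\le T$ and $\delta_t=0$ afterwards. Then $z_1=\dots=z_{T+1}$, and
\[
\sum_{t=1}^T\|\cG(z_t)\|^2=1024\,T=\gamma^2L_g^2S_T .
\]
Inequality~\eqref{eq:printed} would bound this sum by $3200$, which is false for $T\ge4$. Any valid bound must therefore depend on the size of the errors, and not only on their summability. The example also shows that the coefficient $\frac54$ in~\eqref{eq:main} cannot be lowered below $1$.

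\subsection{Nonconvex Feasible Sets}\label{sec:convex}

Let $\Theta=\{0\}$, $\cC=\{0,1\}$, $f=\frac12c^2-\frac94c$, $g=0$, $\gamma=1$, $\nu=4$, $\delta_t=0$ and $c_1=0$. Apart from convexity, all hypotheses hold with $L_f=1$ and $L_g=L_v=0$. The objective of the $c$ update equals $0$ at $c=0$ and $\frac14$ at $c=1$, so the iterates never move. The gradient step, however, leads to $\frac9{16}$, whose projection is $1$. Hence $\|\cG(z_t)\|=4$ for all $t$, and the gap does not tend to zero.

\section{Conclusions}

For smooth losses and a smooth value function on compact convex sets, with $\nu$ as in~\eqref{eq:nu}, one variational inequality bounds the squared gap of BAM by the decrease of the penalized objective and the squared oracle error. For square summable errors, this gives the $\mathcal{O}(1/T)$ rate of~\cite{pcenet} with a corrected error term and a smaller leading constant. The guarantee concerns stationarity of the penalized objective. Whether a particular loss, such as the one in \texttt{PCE-Net}, satisfies the assumptions is a separate question that we have not addressed.

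\appendix

\section{Recovering the Printed Inequality}\label{app:index}

Theorem~\ref{thm:main} involves $F(z_{T+1})$, as the telescoping sum dictates. For an exact comparison with~\eqref{eq:printed}, we show here that the factor of four gained in the constant is enough to restore $F(z_T)$ when $T\ge2$. This is not needed for the convergence rate.

\begin{proposition}\label{prop:index}
Under the hypotheses of Theorem~\ref{thm:main}, for every $T\ge2$,
\[
\sum_{t=1}^T\|\cG(z_t)\|^2\le8\nu\Bigl(F(z_1)-F(z_T)+\tfrac12\gamma L_gS_{T-1}\Bigr).
\]
In particular, \eqref{eq:printed} holds as printed if $T\ge2$ and $\gamma S_{T-1}\le2$.
\end{proposition}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:main}, and put $D_t=F(z_t)-F(z_{t+1})+\frac12\gamma L_g\delta_t^2$. By~\eqref{eq:onestep}, $\|\cG(z_t)\|^2\le2\nu D_t$, so $D_t\ge0$. It suffices to show that $G'=\cG(z_{t+1})$ satisfies $\|G'\|^2\le6\nu D_t$. The sum is then at most $2\nu\sum_{t<T}D_t+6\nu D_{T-1}\le8\nu\sum_{t<T}D_t$, and the last claim follows from $C\ge8\nu$.

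We first bound the step. Apply~\eqref{eq:descent} to $\hF_t$ on each of the two block moves, expanding at the end of the move. Apply it also to the $\gamma(L_g+L_v)$-smooth function $F-\hF_t$, expanding at $z_t$. The sum of the three inequalities is
\[
F(z_{t+1})-F(z_t)\le\ip{u}{d}+\varepsilon\|d\|+\tfrac12(L+\gamma L_g+\gamma L_v)\|d\|^2 .
\]
Here $\ip{u}{d}\le-\nu\|d\|^2$ by~\eqref{eq:vi} at $z=z_t$, and $\varepsilon\|d\|\le\gamma L_g\bigl(\frac32\|d\|^2+\frac16\delta_t^2\bigr)$. Since $L+4\gamma L_g+\gamma L_v\le\nu$, we get
\begin{equation}\label{eq:step}
\tfrac12\nu\|d\|^2\le D_t-\tfrac13\gamma L_g\delta_t^2 .
\end{equation}

Next, let $r=u+\nu d-\nabla F(z_{t+1})$. By~\eqref{eq:proj}, and~\eqref{eq:vi} at $z=z_{t+1}-G'/\nu$, we have $\|G'\|^2\le-\ip{r}{G'}$, so $\|G'\|\le\|r\|$. With $h=f+\gamma g$, we can write $r=\nu d+w+s$, where
\begin{align*}
w&=\bigl(\gamma\nabla v(\theta_{t+1})-\gamma\nabla v(\theta_t),\ 0\bigr),\\
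s&=\bigl(\gamma\nabla v(\theta_t)-\gamma\nabla_\theta g(\theta_{t+1},\hc_{t+1}),\ \nabla_ch(\theta_t,c_{t+1})-\nabla_ch(z_{t+1})\bigr).
\end{align*}
The assumptions and~\eqref{eq:danskin} give $\|w\|^2\le\nu(\nu-3L)\|d\|^2$ and $\|s\|\le L\|d\|+\varepsilon$. For $\theta,\theta'\in\Theta$ and $c^\star\in\cS(\theta)$, it follows from~\eqref{eq:descent} and~\eqref{eq:danskin} that
\[
v(\theta')\le g(\theta',c^\star)\le v(\theta)+\ip{\nabla v(\theta)}{\theta'-\theta}+\tfrac12L_g\|\theta'-\theta\|^2 .
\]
Adding this for the two orderings of $\theta_t$ and $\theta_{t+1}$ yields $\ip{w}{d}\le\gamma L_g\|d\|^2\le\frac12L\|d\|^2$. Hence
\[
\|\nu d+w\|^2\le2\nu(\nu-L)\|d\|^2\le\bigl(\tfrac32\nu-L\bigr)^2\|d\|^2,
\]
and so $\|G'\|\le\frac32\nu\|d\|+\varepsilon$. Finally, by~\eqref{eq:step} and $\nu\ge2\gamma L_g$,
\[
\|G'\|^2\le3\nu^2\|d\|^2+4\varepsilon^2\le6\nu D_t-2\nu\gamma L_g\delta_t^2+4\gamma^2L_g^2\delta_t^2\le6\nu D_t .\qedhere
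\]
\end{proof}

\end{document}
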